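# Limits of Feature Extraction for Universal Hypothesis Testing Against Memoryless Exponential Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mismatched universal test replaces the Kullback–Leibler divergence by a lower bound computed from $d$ features. We ask how much divergence the best features must lose. Each observation is a block of $k$ i.i.d. letters from a fixed $m$-dimensional exponential family on a finite alphabet, with $m\ge3$. The family contains the null, the alternatives fill a compact parameter set with nonempty interior, and features are arbitrary functions of the block. As $k\to\infty$, we prove:

(i) For $1\le d\le m$, the least worst-case loss is $\frac{m-d}{2}\log k+O(1)$.

(ii) For any given weighting of the alternatives, three features make the average loss $O(1)$. For the least favorable weighting, two features lose $\frac{m-2}{2}\log k+O(\log\log k)$ on average.

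(iii) If a fixed fraction of the weight may be ignored, two features lose $O(1)$. For the least favorable weighting, one feature loses $\frac{m-1}{2}\log k+O(1)$.

## I. Introduction

### A. Universal Hypothesis Testing

Suppose that $n$ i.i.d. observations from a finite set $\mathsf Z$ have empirical distribution $\Gamma^n$. We must decide whether their common law is a known distribution $\pi^0$ of full support. Hoeffding's test [1] compares the divergence $D(\Gamma^n\|\pi^0)$ with a threshold. Its error exponent is optimal, but the variance of its statistic grows with $|\mathsf Z|$.

The mismatched test [2] uses features $\psi=(\psi_1,\dots,\psi_d)$, with linear span $\mathcal F$, and replaces $D$ by
$$D^{\rm MM}_{\mathcal F}(\mu\|\pi^0)=\sup_{g\in\mathcal F}\big(\langle\mu,g\rangle-\log\langle\pi^0,e^g\rangle\big),$$
where $\langle\mu,g\rangle=\sum_z\mu(z)g(z)$. The supremum over all functions $g$ would give $D(\mu\|\pi^0)$. If $1,\psi_1,\dots,\psi_d$ are linearly independent, the null variance of $nD^{\rm MM}_{\mathcal F}(\Gamma^n\|\pi^0)$ tends to $d/2$ [2].

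We use the following geometric description. Let $\mathcal L$ be the set of affine functions $f(y)=r\cdot y-\log\langle\pi^0,e^{r\cdot\psi}\rangle$ on $\mathbb R^d$, where $r\in\mathbb R^d$. Put $Q_f=\pi^0e^{f(\psi)}$ and $I=\sup_{f\in\mathcal L}f$. If $y=\langle\mu,\psi\rangle$, then
$$f(y)=D(\mu\|\pi^0)-D(\mu\|Q_f),\qquad I(y)=D^{\rm MM}_{\mathcal F}(\mu\|\pi^0).\tag{1}$$
The *loss* at an alternative $\pi^\theta$ is
$$\Delta_{\mathcal F}(\theta):=D(\pi^\theta\|\pi^0)-D^{\rm MM}_{\mathcal F}(\pi^\theta\|\pi^0)=\inf_{f\in\mathcal L}D(\pi^\theta\|Q_f).$$

### B. Feature Extraction

Huang and Meyn [3] choose $\mathcal F$ to maximize a weighted sum of mismatched divergences over $p$ alternatives, subject to a rank constraint. Equivalently, for a probability distribution $w$ on the alternatives, their problem is
$$\inf\Big\{\int\Delta_{\mathcal F}\,dw:\ \dim\mathcal F\le d\Big\}.\tag{2}$$
They observe that $m$ features give zero loss on an $m$-dimensional exponential family through $\pi^0$. They also show that a few features can serve very many specially constructed, nearly singular alternatives. In particular, two features separate $|\mathsf Z|$ distributions that are nearly point masses. The case of a continuum of alternatives is left open there.

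In a continuum, nearby alternatives overlap. We ask whether such savings survive this overlap, so that fewer than $m$ features suffice, and whether a small value of (2) protects against every alternative.

### C. Contributions of this paper

We answer both questions for blocks of i.i.d. letters from an exponential family of dimension $m\ge3$. To keep the loss bounded as the block length grows, the number of features needed is exactly **two** for most alternatives, **three** on average, and $\boldsymbol m$ for all alternatives. The first two counts refer to the least favorable weighting.

Section II states the rates, Section III constructs the features, and Section IV proves the lower bounds. Section V gives a second model, in which the gap between average and worst case is a constant fraction of the whole divergence.

The closest lower bounds we know concern two extreme cases. If every distribution on $\mathsf Z$ is an alternative, Rauh [4] shows that the worst-case loss is at least $\log(|\mathsf Z|/(d+1))$. This gives no bound for a parametric set of alternatives. If $\{Q_f\}$ is replaced by one freely chosen distribution, the loss is the redundancy of universal coding. To first order it is then $\frac m2\log k$ in the worst case, on average, and for most parameters, by the work of Rissanen [5] and Merhav and Feder [6]. Our results show that these three criteria separate once tunable parameters are allowed.

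Two other lines of work address related questions. Hayashi and Tan [7] count the bits in an approximately sufficient statistic, whereas we count real-valued features. Huang, Makur, Wornell and Zheng [8] find optimal features for alternatives close to the null.

Several ingredients are borrowed. Placing the observations on a convex curve is the device of [3]; see also [9]. Randomly shifted dyadic grids and the bit-interleaving order come from geometric algorithms [10], [11]. Lemma III.1 modifies Shtarkov's maximized likelihood [12], and Lemma IV.1 is a form of the packing argument in [5]. The lower bounds use Gromov's waist inequality [13], [14] and the canonical-path method [15].

## II. Loss for Memoryless Alternatives

### A. Model

Let $P_0$ have full support on a finite alphabet $\mathsf A$. Let $T:\mathsf A\to\mathbb R^m$ be such that $1,T_1,\dots,T_m$ are linearly independent, and put
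$$P_\theta=P_0e^{\theta\cdot T-\Lambda(\theta)},\qquad\Lambda(\theta)=\log\langle P_0,e^{\theta\cdot T}\rangle.$$
The observation space is $\mathsf Z=\mathsf A^k$, and $\pi^\theta=P_\theta^{\otimes k}$. The null is $\theta=0$. The alternatives range over a compact set $\Theta\subset\mathbb R^m$ with nonempty interior.

Fix $\varepsilon\in(0,1)$. The worst-case loss, the average loss, and the loss for most alternatives are
$$
\begin{aligned}
W_d&=\inf_{\mathcal F}\sup_{\theta\in\Theta}\Delta_{\mathcal F}(\theta),\\
A_d&=\sup_w\inf_{\mathcal F}\int\Delta_{\mathcal F}\,dw,\\
M_d&=\sup_w\inf_{\mathcal F}\inf\{u:w(\Delta_{\mathcal F}>u)\le\varepsilon\}.
\end{aligned}
$$
Here $\mathcal F$ ranges over all linear spaces of functions on $\mathsf Z$ of dimension at most $d$, and $w$ over probability measures on $\Theta$. Thus $A_d$ is the supremum of (2) over the weights. All three quantities are nonincreasing in $d$ and vanish at $d=m$. Also $A_d,M_d\le W_d$.

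### B. Main Result

**Theorem II.1.** *Fix the model above, with $m\ge3$. As $k\to\infty$:*

1. *$W_d=\frac{m-d}2\log k+O(1)$ for $1\le d\le m$.*
2. *$A_1=\frac{m-1}2\log k+O(1)$, $A_d=O(1)$ for $d\ge3$, and*
$$\tfrac{m-2}2\log k-O(\log\log k)\ \le\ A_2\ \le\ \tfrac{m-2}2\log k+O(1).$$
3. *$M_1=\frac{m-1}2\log k+O(1)$, and $M_d=O(1)$ for $d\ge2$.*

The upper bounds follow from Propositions III.2 and III.3, and the lower bounds from Propositions IV.4–IV.6.

The lower bounds on $A_1$, $A_2$ and $M_1$ use equal weights on finitely many alternatives, all at the same divergence from $\pi^0$. They therefore also apply to the weights proportional to $1/D(\pi^\theta\|\pi^0)$ used in the experiments of [3].

### C. Notation

Positive constants $c,C$ may change from line to line. They depend only on $P_0,T,\Theta$, and on $\varepsilon$ where it occurs. We write $\Delta$ for $\Delta_{\mathcal F}$, and $y_\theta=\langle\pi^\theta,\psi\rangle$. Put
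$$R=\sqrt k,\qquad X(z)=\frac1R\sum_{i=1}^kT(z_i),\qquad x_\theta=\langle\pi^\theta,X\rangle=R\nabla\Lambda(\theta).$$
The log-likelihood ratio is $\ell_\theta=\log(\pi^\theta/\pi^0)=R\theta\cdot X-k\Lambda(\theta)$. After translating $T$, both $X$ and $x_\theta$ lie in $[0,2^L)^m$ for an integer $L\ge0$ with $2^L\le CR$. Let $\Omega=[0,2^L]^m$.

Hoeffding's inequality gives
$$\pi^\theta\{|X-x_\theta|\ge u\}\le Ce^{-cu^2},\qquad u\ge 0.\tag{3}$$
The Hessian of $\Lambda$ is bounded, and it is uniformly positive definite on bounded sets. Hence for $\theta,\eta\in\Theta$,
$$|x_\theta-x_\eta|\ge cR|\theta-\eta|,\qquad D(\pi^\theta\|\pi^\eta)\le CR^2|\theta-\eta|^2.\tag{4}$$

## III. Construction of Features

### A. A Common Majorant

We first construct a measure that dominates every alternative and has bounded mass on each unit cube.

**Lemma III.1.** *There is a differentiable $h:\mathbb R^m\to\mathbb R$ such that, with $\nu=\pi^0e^{h(X)}$:*

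1. *$\nu\ge\pi^\theta$ for all $\theta\in\Theta$;*
2. *$\nu\{X\in B\}\le C$ for every unit cube $B$;*
3. *$h(x)-c|x|^2$ is convex, and on $\Omega$ we have $|h|\le Ck$ and $|\nabla h|\le CR$.*

*Proof.* Choose $b>0$ with $\Theta\subset\{|\theta|\le b\}$, and put $\tilde\Lambda(\theta)=\Lambda(\theta)+(|\theta|-b)_+^2$. The added term is convex with Lipschitz gradient, and its Hessian is at least the identity for $|\theta|\ge2b$. So $\tilde\Lambda$ is strongly convex with Lipschitz gradient on $\mathbb R^m$. The same is then true of its convex conjugate $\tilde\Lambda^*$. Define
$$h(x)=\max_{\eta\in\mathbb R^m}\big(R\eta\cdot x-k\tilde\Lambda(\eta)\big)=k\tilde\Lambda^*(x/R).$$
Parts 1 and 3 follow, and $\nabla h$ is $C$-Lipschitz.

For part 2, let $\eta$ be the maximizer at some $x_0\in B$, so that $\nabla h(x_0)=R\eta$. Then
$$h(x)\le R\eta\cdot x-k\tilde\Lambda(\eta)+C|x-x_0|^2.$$
Since $\tilde\Lambda\ge\Lambda$, we obtain $\nu\le C\pi^\eta$ on $\{X\in B\}$. ∎

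By part 1, whenever $h(X)+g$ belongs to $\mathcal F$ up to an additive constant,
$$\Delta_{\mathcal F}(\theta)\le-\langle\pi^\theta,g\rangle+\log\langle\nu,e^g\rangle.\tag{5}$$

### B. Two and Three Features

Let $\iota:\mathbb Z_{\ge0}^m\to\mathbb Z_{\ge0}$ be the bijection that interleaves binary digits. It maps each dyadic cube of side $2^i$ onto $2^{mi}$ consecutive integers. Draw $U$ uniformly from $[0,2^L)^m$, and define
$$s=\iota(\lfloor X+U\rfloor),\qquad\mathcal F_3=\operatorname{span}\{s,\ s^2,\ h(X)\},\qquad\mathcal F_2=\operatorname{span}\{s,\ h(X)-s^2\}.$$
Both classes can multiply $\nu$ by a Gaussian window in $s$ with any center. The class $\mathcal F_3$ can also adjust the width of the window.

**Proposition III.2.** *For every $\theta\in\Theta$ and $u\ge1$,*
$$\mathsf E_U\,\Delta_{\mathcal F_3}(\theta)\le C,\qquad\mathsf P_U\{\Delta_{\mathcal F_2}(\theta)>u\}\le Cu^{-1/(4m)}.$$
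*Consequently $A_3\le C$ and $M_2\le C$.*

*Proof.* Put $s_\theta=\iota(\lfloor x_\theta+U\rfloor)$ and $v=\langle\pi^\theta,(s-s_\theta)^2\rangle$. For $i\le L$, the point $x_\theta+U$ is uniform modulo $2^i$. So it lies within $2^{i/2}$ of the boundary of its dyadic cube of side $2^i$ with probability at most $2m2^{-i/2}$.

Fix an integer $j\ge0$. With probability at least $1-C2^{-j/2}$, this happens for no $i$ with $j\le i\le L$. In that case (3) gives
$$\pi^\theta\{|s-s_\theta|\ge2^{mi}\}\le Ce^{-c2^i}\qquad(i\ge j).$$
Indeed, the event on the left forces $X+U$ out of the dyadic cube, and it is empty for $i>L$. Therefore
$$v\le4^{mj}+C\sum_{i\ge j}4^{m(i+1)}e^{-c2^i}\le C4^{mj}.$$
It follows that
$$\mathsf P_U\{v>u\}\le Cu^{-1/(4m)},\qquad u\ge1.\tag{6}$$

By Lemma III.1, $\nu\{s=i\}\le C$ for each integer $i$. Apply (5) with $g=-(s-s_\theta)^2/(1+v)$ for $\mathcal F_3$, and with $g=-(s-s_\theta)^2$ for $\mathcal F_2$. This gives
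$$\Delta_{\mathcal F_3}(\theta)\le C+\tfrac12\log(1+v),\qquad\Delta_{\mathcal F_2}(\theta)\le C+v.$$
Both bounds now follow from (6). For any $w$, Fubini's theorem yields a deterministic shift that proves the bound on $A_3$, and another that proves the bound on $M_2$. ∎

### C. Features for the Worst Case

**Proposition III.3.** *For $1\le d<m$, we have $W_d\le(m-d)\log R+C$.*

*Proof.* Write $x=(x',x'')\in\mathbb R^{d-1}\times\mathbb R^j$, where $j=m-d+1\ge2$. Put $H(x)=h(x)-|x'|^2$, and choose a constant $b$ with $|H|\le(b-1)k$ on $\Omega$. The $d$ features are the coordinates of $X'$ and $(bk-H(X))^2$.

Given $\theta$, let $\beta=bk-H(x_\theta)\in[k,2bk]$. Up to a constant, $2x'_\theta\cdot x'-(bk-H(x))^2/(2\beta)$ equals $h(x)+g(x)$, where
$$g(x)=-|x'-x'_\theta|^2-\frac{(H(x)-H(x_\theta))^2}{2\beta}.$$
The map $Y(x)=(x',H(x)/R)$ is $C$-Lipschitz on $\Omega$. Hence, on $\Omega$,
$$-C|x-x_\theta|^2\le g(x)\le-c|Y(x)-Y(x_\theta)|^2.$$
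By (3) and (5), it is enough to prove that $\nu\{Y(X)\in B\}\le CR^{m-d}$ for every unit cube $B\subset\mathbb R^d$.

Tile $\Omega$ by unit cubes. The tiles that meet $Y^{-1}(B)$ are contained in $Y^{-1}(B')$ for a cube $B'$ of side $C$. By Lemma III.1, it remains to bound the volume of $\Omega\cap Y^{-1}(B')$. On this set $x'$ ranges over a region of bounded volume. For fixed $x'$, the value $h(x',x'')$ is confined to an interval of length $CR$.

Use polar coordinates for $x''$, centered at the minimizer of $h(x',\cdot)$ on $[0,2^L]^j$. Along each ray in this cube, strong convexity gives $\partial_rh\ge cr$. The admissible radii therefore satisfy
$$\int r^{j-1}\,dr\le CR^{j-2}\int\partial_rh\,dr\le CR^{j-1}=CR^{m-d}.$$
Integrating over directions and over $x'$ completes the proof. ∎

## IV. Lower Bounds

### A. Two Elementary Lemmas

One distribution cannot approximate many separated alternatives:

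**Lemma IV.1.** *Suppose that the points $x_\theta$, $\theta\in S$, have mutual distances at least $a>0$. There is a constant $C_a$ such that every distribution $Q$ on $\mathsf Z$ satisfies*
$$\sum_{\theta\in S}e^{-D(\pi^\theta\|Q)}\le C_a.$$

*Proof.* Use the variational formula for $D$ with the function $-|X-x_\theta|$. Together with (3), it gives $e^{-D(\pi^\theta\|Q)}\le C\langle Q,e^{-|X-x_\theta|}\rangle$. By separation, $\sum_{\theta\in S}e^{-|x-x_\theta|}$ is bounded uniformly in $x$. ∎

**Lemma IV.2.** *Let $y_1,\dots,y_p$ be collinear points, and let $f_i$ be affine functions with $f_i(y_i)\ge u$. There are indices $a,b$ such that $\max(f_a(y_i),f_b(y_i))\ge u$ for all $i$.*

*Proof.* Orient the line. Among the $f_i$ that are nondecreasing on it, take one with leftmost $y_i$. Among the others, take one with rightmost $y_i$. If either group is empty, one function suffices. ∎

### B. The Worst Case

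Let $\gamma_j$ be the standard Gaussian measure on $\mathbb R^j$, and let $B^j$ be the unit ball. Gromov's waist inequality [13], in the form of [14, Theorem 1.1], is as follows. If $1\le d\le j$, every continuous map $\mathbb R^j\to\mathbb R^d$ has a fiber $V$ such that
$$\gamma_j(V+\delta B^j)\ge\gamma_d(\delta B^d)\qquad\text{for all }\delta>0.$$

**Lemma IV.3.** *Let $1\le d\le j$ and $0<\delta\le1$. Every continuous map $[0,1]^j\to\mathbb R^d$ has a fiber containing at least $c_j\delta^{d-j}$ points at mutual distances at least $\delta$.*

*Proof.* The coordinatewise normal distribution function is $1$-Lipschitz and carries $\gamma_j$ to Lebesgue measure on the cube. Compose the given map with it and apply the waist inequality. We obtain a fiber whose $\delta$-neighborhood has volume at least $c\delta^d$. This neighborhood is covered by the balls of radius $2\delta$ about a maximal $\delta$-separated subset of the fiber. ∎

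**Proposition IV.4.** *For $1\le d\le m$, we have $W_d\ge(m-d)\log R-C$.*

*Proof.* The map $\theta\mapsto y_\theta$ is continuous for any choice of features. Apply Lemma IV.3 on a cube inside $\Theta$. This gives $cR^{m-d}$ parameters, at mutual distances at least $c/R$, with a common value $y_\theta=y$.

Choose $f\in\mathcal L$ with $f(y)\ge I(y)-1$. By (1), each of these parameters satisfies $D(\pi^\theta\|Q_f)\le\Delta(\theta)+1$. Now (4) and Lemma IV.1 give $R^{m-d}e^{-\sup\Delta}\le C$. ∎

### C. One and Two Features

The function $\theta\mapsto D(P_\theta\|P_0)$ has gradient $\nabla^2\Lambda(\theta)\theta$, which vanishes only at $0$. By the implicit function theorem, it is constant on the image of some bi-Lipschitz map $\varphi:[0,1]^{m-1}\to\Theta\setminus\{0\}$. Fix $\varphi$ independently of $k$. For an integer $1\le N\le R$, define
$$G_N=\{\varphi(j/R):j\in\{1,\dots,N\}^{m-1}\}.$$
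All these alternatives have the same divergence $t=D(\pi^\theta\|\pi^0)$, which is a fixed positive multiple of $k$. By (4), Lemma IV.1 applies to $G_N$. Two of its points are *neighbors* if their indices are adjacent in the grid. Neighbors are at distance at most $C/R$.

**Proposition IV.5.** *For any single feature and any $u$, at most $Ce^u$ points of $G_N$ satisfy $\Delta(\theta)\le u$. Consequently $A_1,M_1\ge(m-1)\log R-C$.*

*Proof.* For each such point there is $f\in\mathcal L$ with $f(y_\theta)\ge t-u-1$. By Lemma IV.2, two functions suffice for all of them. So each point satisfies $D(\pi^\theta\|Q_f)\le u+1$ for one of two fixed $f$, and Lemma IV.1 gives the count.

Now let $w$ be uniform on $G_{\lfloor R\rfloor}$. Then $w\{\Delta\le(m-1)\log R-u\}\le Ce^{-u}$ for all $u$, which implies both bounds. ∎

The next proposition shows that the heavy tail of the loss in Proposition III.2 cannot be removed by a better choice of two features.

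**Proposition IV.6.** *Let $m\ge3$ and $N=\lfloor R/(m\log R)^5\rfloor$. For all large $k$, every $\mathcal F$ of dimension at most two satisfies*
$$\frac1{|G_N|}\sum_{\theta\in G_N}\Delta_{\mathcal F}(\theta)\ge(m-2)\log R-C\log\log R.$$

The proof is in the Appendix.

## V. Example: Localized Anomalies

In Theorem II.1 the loss is at most logarithmic in $k$, while the divergence is linear in $k$. In the following model the two have the same order.

Fix $m\ge1$, and let $R\ge2$ be an integer. Let $\pi^0$ be uniform on $\mathsf Z=\{0,\dots,R-1\}^m$, and let
$$\pi^\theta(z)\propto e^{-|z-\theta|^2},\qquad\theta\in[0,R-1]^m.$$
These distributions have bounded entropy, so $m\log R-C\le D(\pi^\theta\|\pi^0)\le m\log R$. In this section, constants depend only on $m$.

**Proposition V.1.** *In this model:*

1. *For every $w$, there are two features with $\int D^{\rm MM}_{\mathcal F}(\pi^\theta\|\pi^0)\,dw\ge m\log R-C$.*
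2. *If $w$ is uniform on $\mathsf Z$, this integral is at most $C$ for every single feature.*
3. *For $1\le d\le m+1$,*
$$\sup_{\dim\mathcal F\le d}\ \inf_\theta D^{\rm MM}_{\mathcal F}(\pi^\theta\|\pi^0)=(d-1)\log R+O(1).$$

*Proof.* Take $X(z)=z$ and $x_\theta=\theta$. Let $\nu$ be counting measure, so that $h$ is constant. Then (3), (5), and parts 1 and 2 of Lemma III.1 hold. Thus the proofs of Proposition III.2 and Lemma IV.1 apply. Part 1 follows, because the constant feature $h$ can be dropped from $\mathcal F_3$.

Suppose that $S$ is a $\frac12$-separated set of parameters, that the points $y_\theta$, $\theta\in S$, are collinear, and that $I(y_\theta)\ge u$ on $S$. By Lemma IV.2, each $\theta\in S$ satisfies $D(\pi^\theta\|Q_f)\le m\log R-u+1$ for one of two fixed $f$. Lemma IV.1 then gives
$$|S|\le CR^me^{-u}.\tag{7}$$
For $d=1$ collinearity is automatic, and integrating (7) over $u\ge0$ proves part 2.

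For the lower bound in part 3, use the features $z'=(z_1,\dots,z_{d-1})$ and $|z'|^2$. With $g=-|z'-\theta'|^2$, inequality (5) bounds the loss by $(m-d+1)\log R+C$.

For the upper bound, center the features under $\pi^0$. If some $y_\theta=0$, then the infimum is zero. Otherwise, apply Lemma IV.3 with $\delta=1/R$ to
$$(a,v)\mapsto(1+v)\frac{y_\theta}{|y_\theta|},\qquad\theta=(R-1)a,\quad(a,v)\in[0,1]^m\times[0,1].$$
The coordinate $v$ is constant on each fiber. So we obtain a $\frac12$-separated set of $cR^{m+1-d}$ parameters whose points $y_\theta$ lie on one ray. Apply (7) with $u=\inf_\theta I(y_\theta)$. ∎

Thus two features bring the average of $D^{\rm MM}/D$, the figure of merit in [3], to $1-O(1/\log R)$. Yet every pair of features leaves some alternative with ratio at most $1/m+O(1/\log R)$.

## VI. Conclusions

For a fixed memoryless exponential family of dimension $m\ge3$, rank three brings the problem (2) within a constant of its unconstrained optimum. The constant is independent of the block length and the weights, and rank two does not have this property. In the worst case, each additional feature saves only $\frac12\log k+O(1)$, so for $m\ge4$ a bounded value of (2) can coexist with unbounded worst-case loss.

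We have not closed the $\log\log k$ gap for $A_2$, or determined how the constants depend on $m$. The results concern divergence only. The finite-sample behavior of tests built from the features of Section III is a separate question.

## Appendix

The proof of Proposition IV.6 assigns to each alternative an arc of the boundary of a sublevel set of $I$. Arcs of neighbors intersect, so a few paths in the grid produce arcs that account for almost all alternatives with small loss. Each arc, in turn, needs only a few distributions $Q_f$.

Throughout, $k$ is large, $\lambda=m\log R$, $G=G_N$, and $p=|G|=N^{m-1}$. Enlarging $\mathcal F$ cannot increase the loss, and adding constants to features does not change it. So we assume that $1,\psi_1,\psi_2$ are linearly independent and that $\langle\pi^0,\psi\rangle=0$. By Jensen's inequality, $f(0)\le0$ for all $f\in\mathcal L$.

### A. Perturbations of an Alternative

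**Lemma A.1.** *There are $\rho=cR$ and a constant $C_0\ge1$ such that each $\theta\in G$ has the following properties.*

1. *There is an affine map $y_\theta(\cdot):[-\rho,\rho]\to\mathbb R^2$ with $y_\theta(0)=y_\theta$ and $I(y_\theta(u))\le t+u+1$.*
2. *There is a point $\tilde y_\theta$ with $I(\tilde y_\theta)\le t+C_0$ such that, if $\eta$ is $\theta$ or a neighbor of $\theta$,*
$$f(\tilde y_\theta)\ge t-C_0\big(1+D(\pi^\eta\|Q_f)\big)\qquad\text{for all }f\in\mathcal L.$$

*Proof.* Consider the two events that $X$ lies within distance $1$ of $x_\theta\pm2\theta/|\theta|$. By the central limit theorem, each has $\pi^\theta$-probability at least a constant $a>0$. This is uniform in $\theta$, because $T$ is bounded and its covariance is uniformly positive definite on $\Theta$. Let $\alpha^\pm\le\pi^\theta/a$ be the corresponding conditional distributions.

Let $b=\min|\varphi|>0$. Since $\ell_\theta-t=R\theta\cdot(X-x_\theta)$, we have
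$$\langle\alpha^+,\ell_\theta\rangle\ge t+bR,\qquad\langle\alpha^-,\ell_\theta\rangle\le t-bR.$$

For $|u|\le\rho:=2abR$, put
$$\mu_u=\pi^\theta+u\,\frac{\alpha^+-\alpha^-}{\langle\alpha^+-\alpha^-,\ell_\theta\rangle}.$$
This is a probability distribution with $\mu_u\le2\pi^\theta$ and $\langle\mu_u,\ell_\theta\rangle=t+u$. Hence
$$D(\mu_u\|\pi^0)=t+u+D(\mu_u\|\pi^\theta)\le t+u+1.$$
Part 1 follows with $y_\theta(u)=\langle\mu_u,\psi\rangle$.

Next let $\mu$ be the mixture of $\alpha^+$ and $\alpha^-$ with $\langle\mu,\ell_\theta\rangle=t$. Then $t\le D(\mu\|\pi^0)\le t+\log(1/a)$. On the support of $\mu$ we have $|X-x_\theta|\le3$, so (4) gives
$$\ell_\theta-\ell_\eta=R(\theta-\eta)\cdot(X-x_\theta)+D(\pi^\theta\|\pi^\eta)\le C.$$
Therefore $\pi^\eta=\kappa\mu+(1-\kappa)\mu'$ for a constant $\kappa\in(0,1)$ and a distribution $\mu'$.

The entropy of this mixture exceeds the weighted average of the two entropies by at most $\log2$. It follows that $D(\pi^\eta\|Q_f)\ge\kappa D(\mu\|Q_f)-\log2$. By (1), part 2 holds with $\tilde y_\theta=\langle\mu,\psi\rangle$. ∎

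For $f\in\mathcal L$, define
$$\sigma_{\theta,f}(u)=t+u+1-f(y_\theta(u)).$$
By (1), $\sigma_{\theta,f}(0)=1+D(\pi^\theta\|Q_f)$. This function is affine and nonnegative on $[-\rho,\rho]$, so
$$\Big(1-\frac{|u|}\rho\Big)\sigma_{\theta,f}(0)\le\sigma_{\theta,f}(u)\le\Big(1+\frac{|u|}\rho\Big)\sigma_{\theta,f}(0).\tag{8}$$

### B. Arcs

Let $K=\{I\le t+C_0\}$. The function $I$ is convex and lower semicontinuous, and $I(0)=0$. It is finite exactly on the polygon $\operatorname{conv}\psi(\mathsf Z)$, whose interior contains $0$. So $K$ is a compact convex set with $0$ in its interior, and $\partial K$ is a topological circle.

For each $\theta\in G$, choose $f_\theta\in\mathcal L$ with $D(\pi^\theta\|Q_{f_\theta})\le\Delta(\theta)+1$. Call $\theta$ *good* if $\Delta(\theta)\le\lambda$.

For good $\theta$, (8) gives $\sigma_{\theta,f_\theta}\le2\lambda+4\le3\lambda$ on $[-\rho,\rho]$. Thus $f_\theta(y_\theta(4\lambda))\ge t+\lambda>t+C_0$, whereas $y_\theta(0)\in K$. We can therefore choose $u_\theta\in[0,4\lambda]$ with
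$$b_\theta:=y_\theta(u_\theta)\in\partial K.$$
We call $b_\theta$ the *marker* of $\theta$. It satisfies $f_\theta(b_\theta)\ge t-3\lambda$.

For every $\theta\in G$, put
$$E_\theta=3C_0(\Delta(\theta)+\lambda),\qquad J_\theta=\{y\in\partial K:f_\theta(y)\ge t-E_\theta\}.$$
The set $J_\theta$ is connected, since it is the part of a closed convex curve on which an affine inequality holds. If $\theta$ is good, then $b_\theta\in J_\theta$.

**Lemma A.2.** *If $\theta,\eta$ are neighbors and $E_\theta,E_\eta<t$, then $J_\theta\cap J_\eta\ne\emptyset$.*

*Proof.* By Lemma A.1, $\tilde y_\theta\in K$, and
$$f_\theta(\tilde y_\theta)\ge t-E_\theta>0,\qquad f_\eta(\tilde y_\theta)\ge t-E_\eta>0.$$
Both functions are nonpositive at $0$, so both increase along the ray from $0$ through $\tilde y_\theta$. The point where this ray leaves $K$ lies in both arcs. ∎

**Lemma A.3.** *Let $f\in\mathcal L$ and $\lambda\le E\le\rho/(24\lambda)$. Let $S$ be the set of good $\theta$ with $f(b_\theta)\ge t-E$. Then*
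$$\sum_{\theta\in S}e^{-\Delta(\theta)}\le CE.$$

*Proof.* For $\theta\in S$ we have $\sigma_{\theta,f}(u_\theta)\le4\lambda+1+E\le6E$. Since $u_\theta\le\rho/2$, (8) gives $\sigma_{\theta,f}(0)\le12E$, and then $\sigma_{\theta,f}\le24E$ on $[-\rho,\rho]$. Consequently
$$f(y_\theta(0))\le t+1\le f(y_\theta(24E)).$$
Choose $v_\theta\in[0,24E]$ with $f(y_\theta(v_\theta))=t+1$. Since $f(0)\le0$, the function $f$ is not constant. So the points $y_\theta(v_\theta)$, $\theta\in S$, lie on one line.

The numbers $f_\theta(y_\theta(v_\theta))$ lie in $[t-3\lambda,\ t+24E+1]$. Divide $S$ into at most $CE$ classes according to their integer parts, and apply Lemma IV.2 to each class. We obtain a list of at most $CE$ functions in $\mathcal L$ such that, for each $\theta\in S$, some $g$ in the list satisfies
$$\sigma_{\theta,g}(v_\theta)\le\sigma_{\theta,f_\theta}(v_\theta)+1.$$
Now $v_\theta/\rho\le1/\lambda$ and $\Delta(\theta)\le\lambda$. So (8) gives
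$$D(\pi^\theta\|Q_g)\le\sigma_{\theta,g}(0)\le\frac{(1+1/\lambda)(\Delta(\theta)+2)+1}{1-1/\lambda}\le\Delta(\theta)+C.$$
Apply Lemma IV.1 to each $Q_g$ and sum over the list. ∎

### C. Proof of Proposition IV.6

We may assume that the average of $\Delta$ over $G$ is at most $(m-1)\log R$. Then the average of $E_\theta$ is at most $C\lambda$. By Markov's inequality, at least $p/m$ points are good.

Order the good points cyclically by their markers, keeping points with equal markers consecutive. Let $q=\lceil p/\lambda\rceil$. Divide the good points into consecutive groups with sizes in $[q,2q)$. There are at most $\lambda$ groups.

Choose a root uniformly from $G$ and, independently, a representative uniformly from each group. Join the root to each representative by the grid path that corrects the coordinates one at a time, in order. Let $\Pi\subset G$ be the union of these paths.

Suppose first that both endpoints of such a path are independent and uniform in $G$. The path lies in $m-1$ grid lines, each uniformly distributed among the lines of its direction. So the expected sum of $E_\theta$ along it is at most $CN\lambda$. Conditioning one endpoint to lie in a given group multiplies this bound by at most $p/q\le\lambda$. Summing over the groups, we can fix $\Pi$ with
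$$\sum_{\eta\in\Pi}E_\eta\le CN\lambda^3\le CR/\lambda^2.\tag{9}$$
For large $k$, every $\eta\in\Pi$ therefore satisfies $\lambda\le E_\eta\le\rho/(24\lambda)<t$.

By Lemma A.2, the set $J=\bigcup_{\eta\in\Pi}J_\eta$ is connected. It contains the marker of every representative. Its complement in the circle $\partial K$ is also connected. Hence the good points whose markers lie outside $J$ are cyclically consecutive, and they include no whole group. They meet at most two groups, so there are fewer than $4q\le8p/\lambda$ of them. Remove these points from $G$, and call the remainder $G'$.

Apply Lemma A.3 to $(f_\eta,E_\eta)$ for each $\eta\in\Pi$. This accounts for every good point of $G'$. The other points of $G'$ have $\Delta>\lambda$, and $pe^{-\lambda}\le1$. By (9),
$$\sum_{\theta\in G'}e^{-\Delta(\theta)}\le CN\lambda^3.$$
Since $\Delta\ge0$, Jensen's inequality gives
$$\frac1p\sum_{\theta\in G}\Delta(\theta)\ \ge\ \frac{|G'|}p\log\frac{|G'|}{CN\lambda^3}\ \ge\ (m-2)\log R-C\log\lambda.$$
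The last step uses $|G'|\ge(1-8/\lambda)N^{m-1}$, $N=\lfloor R/\lambda^5\rfloor$, and $\lambda=m\log R$. ∎
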